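# Polylogarithmic Conditioning of Noisy ℓ₁ Restoration with Randomly Missing Frequencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—The speed of iterative thresholding depends on the conditioning of the columns that the ℓ₁ minimizer selects. For undersampled Fourier operators, existing bounds require few columns to be selected. This paper gives a bound with no sparsity assumption. Suppose that a filter keeps a random, fixed fraction of the $N$ frequencies, with gains bounded away from zero. Suppose also that the pixels are independent with a symmetric law that is a Lipschitz image of a Gaussian (Bernoulli–Gaussian, for instance), and that the noise is white and Gaussian. We prove that, for every fixed positive regularization weight and noise level, with probability tending to one, the pixelwise ℓ₁ criterion has a unique minimizer and a condition number at most $(\log N)^C$. Iterative soft thresholding and the iterative linear expansion of thresholds (*i*-LET) of Pan and Blu, started from zero, then reach accuracy $\varepsilon$ in $(\log N)^{C}\log(1/\varepsilon)$ iterations. This holds even when the filter has null vectors with only $O(N/\log N)$ nonzero pixels. The general theorem covers deterministic operators with bounded spectrum, a transitive symmetry, an incoherent row space, and well-conditioned small submatrices. The exponent $C$ depends on the model parameters.**

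***Index Terms*—Image restoration, LASSO, thresholding, linear expansion of thresholds (LET), partial Fourier operator, redundant frame, quadratic growth.**

## I. INTRODUCTION

### A. Problem Description

We observe $\mathbf y=\mathbf A\mathbf c^{\rm o}+\sigma\mathbf n$, where $\mathbf A=\mathbf{HW}\in\mathbb R^{M\times D}$ is the product of a distortion and a synthesis operator. The coefficients are estimated by a minimizer $\mathbf c^\star$ of
$$J(\mathbf c)=\|\mathbf y-\mathbf{Ac}\|^2+\lambda\|\mathbf c\|_1 .\tag{1}$$

Pan and Blu [1] minimize (1) by repeatedly optimizing over a few basis vectors. These must include the current iterate and the generalized gradient
$$\overline\nabla_\tau J(\mathbf c)=\frac2\tau\Big(\mathbf c-\theta_{\lambda\tau/2}\big(\mathbf c-\tau\mathbf A^{\rm T}(\mathbf{Ac}-\mathbf y)\big)\Big),$$
where $\theta$ is the soft threshold and $\tau>0$ is arbitrary. Fixed weights give iterative soft thresholding (IST).

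Their convergence theorem gives no rate, and it assumes uniqueness of $\mathbf c^\star$ to obtain convergence of the iterates. They verify uniqueness case by case, by factorizing the Gram matrix of the selected columns. Both issues lead to one question: *does ℓ₁ minimization select well-conditioned columns on typical noisy data?*

We study this question when the null space of $\mathbf A$ may have dimension proportional to $D$, because data are missing or the transform is redundant.

### B. Approaches to the problem

Worst-case theory gives sublinear rates [2]. Linear rates hold with constants that depend on the unknown solution [3]. Recent work expresses such constants through restricted eigenvalues on the active set [4].

Useful a priori bounds are known in two settings.

- **Sparse solutions.** Restricted strong convexity gives geometric convergence up to the statistical error [5]. For incoherent operators, Candès and Plan [6] treat random supports of size $O(D/\log D)$, with $\lambda$ of order $\sigma\sqrt{\log D}$.
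- **Unstructured random operators.** Supports of size proportional to $D$ have been handled for Gaussian matrices [7], [8] and for matrices with independent entries [9].

For structured operators in the proportional regime, the universality theory of Dudeja, Sen and Lu [10] assumes a strongly convex regularizer, which excludes (1). To our knowledge, no comparable bound on the conditioning of (1) was known in this regime. A bound that is uniform over supports is impossible, since a partial Fourier matrix can have singular submatrices with $O(D/\log D)$ columns (Section IV-A).

### C. Proposed approach

We call a coordinate *nearly active* if its optimality constraint is nearly tight. The proof has three steps.

1. We consider any homogeneous random set of columns that depends in a Lipschitz way on Gaussian variables. If its density is below $M/D$, it has very few small singular values. The columns need not be chosen independently.
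2. The nearly active set has density below $M/D$, by a volume argument on the faces of the dual polytope.
3. The remaining small singular values are removed by refreshing a small part of the noise. This drives many coefficients to zero, enough to obstruct every almost-null vector. The refreshed data have the original law, so the conclusion holds for the original problem.

Several ingredients are borrowed. The regularity property that we aim for is the one used by Bayati and Montanari [7]. Alternating products of centered matrices come from free probability, where Fourier matrices have been treated with independent selections [11], and from orthogonal message passing [12]. We also use the projection description of the residual [13], the polyhedral description of the active set [14], leave-one-out analysis [15], and the sprinkling idea of percolation theory.

### D. Organization of the paper

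Section II gives the model and the tools. Section III states the conditioning and convergence theorems. Section IV applies them to deconvolution and redundant frames, and Section V concludes. The proofs are in the Appendix.

## II. BASIC INGREDIENTS

### A. Operator and data model

Fix $b\in(0,1)$ and let $M\le D$. Write $\rho=M/D$ and $\mathbf G=\mathbf A^{\rm T}\mathbf A$, and let $\mathbf P$ be the orthogonal projector onto the row space of $\mathbf A$. The operator is deterministic and satisfies the following conditions.

- **(A1)** Its $M$ singular values lie in $[b,1]$.
- **(A2)** $\mathbf G$ commutes with a group of signed permutation matrices that acts transitively on the coordinates.
- **(A3)** $|P_{ij}|\le D^{-b}$ for $i\ne j$.
- **(A4)** $\|\mathbf{Av}\|\ge b\|\mathbf v\|$ whenever $\mathbf v$ has at most $\kappa D$ nonzero entries, where $(\log D)^{-1/b}\le\kappa\le1/2$.

Every periodic convolution satisfies (A2). By (A2) and (A4), $P_{ii}=\rho\ge b^2$. Condition (A4) may concern only a vanishing fraction of the columns.

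The data satisfy the following condition.

- **(A5)** $\sigma>0$ and $c_i^{\rm o}=f(\zeta_i)$, where $f$ is odd and Lipschitz, and $\boldsymbol\zeta,\mathbf n$ are independent standard Gaussian vectors.

Centered Gaussian, uniform and Bernoulli–Gaussian coefficients have this form, with $f$ the quantile map.

Throughout, $C$ denotes a constant that depends only on $b,\sigma,\lambda$ and $\operatorname{Lip}f$. We assume that $D$ is large in terms of these parameters. In the lemmas and proofs we rescale so that $\lambda=2$, and we put
$$s=1+\sigma+\operatorname{Lip}f,\qquad m=e^{-(\log\log D)^2},\qquad \eta=m^2 .$$
Both $m$ and $\eta$ are eventually smaller than any fixed power of $\kappa$.

It is convenient to move part of the noise into the coefficients. Write $\mathbf n=\mathbf{Ag}+(\mathbf I-\mathbf{AA}^{\rm T})^{1/2}\mathbf g^\flat$, where $\boldsymbol\omega=(\boldsymbol\zeta,\mathbf g,\mathbf g^\flat)$ is standard Gaussian. Then
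$$\mathbf y=\mathbf{At}+\mathbf y^\flat,\qquad \mathbf t=\mathbf c^{\rm o}+\sigma\mathbf g,\qquad \mathbf y^\flat=\sigma(\mathbf I-\mathbf{AA}^{\rm T})^{1/2}\mathbf g^\flat .$$
The vectors $\mathbf y$ and $\mathbf t$ are odd, $s$-Lipschitz functions of $\boldsymbol\omega$. The law of $(\mathbf t,\mathbf A^{\rm T}\mathbf y^\flat)$ is invariant under the group in (A2).

### B. Slack and quadratic growth

The residual $\mathbf z=\mathbf y-\mathbf{Ac}^\star$ is the projection of $\mathbf y$ onto the polytope $\{\mathbf z:\|\mathbf A^{\rm T}\mathbf z\|_\infty\le1\}$ [13]. Hence $\mathbf z$ and $\mathbf{Ac}^\star$ are uniquely defined, 1-Lipschitz functions of $\mathbf y$.

The vector $\mathbf u^\star=\mathbf A^{\rm T}\mathbf z$ is a subgradient of $\|\cdot\|_1$ at $\mathbf c^\star$. We call $\xi_i^\star=1-|u_i^\star|$ the *slack* of coordinate $i$. Positive slack forces $c_i^\star=0$.

*Definition 1:* A vector $\boldsymbol\xi\in[0,1]^D$ is *$\delta$-regular* if $\|\mathbf{Av}\|\ge\delta\|\mathbf v\|$ for every $\mathbf v$ with at most $\delta D$ nonzero entries outside $\{i:\xi_i\le\delta\}$.

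*Lemma 1:* Suppose that $\boldsymbol\xi^\star$ is $\delta$-regular, with $0<\delta\le1$. For every $\mathbf c$, the gap $\Delta=J(\mathbf c)-J(\mathbf c^\star)$ satisfies
$$\|\mathbf c-\mathbf c^\star\|^2\le2\delta^{-5}\Delta\,(1+\Delta/D).$$

*Proof:* See Appendix A-A. ■

### C. Gaussian tools

Let $F$ be a Lipschitz function of a standard Gaussian vector. We use three standard facts [16]–[18].

- **(G1)** Each one-sided deviation of $F$ from its mean by $x$ has probability at most $e^{-x^2/(2\operatorname{Lip}(F)^2)}$. The distance to a set of probability at least $1/4$ exceeds $x+1$ with probability at most $e^{-x^2/2}$.
- **(G2)** $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, and $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ for $p\ge2$.
- **(G3)** A standard Gaussian variable conditioned on a half-line is a 1-Lipschitz image of a standard Gaussian variable.

Now let $\tilde F$ be obtained by replacing a block $\mathbf g$ of the variables by $\sqrt{1-\epsilon^2}\,\mathbf g+\epsilon\mathbf g'$, where $\mathbf g'$ is an independent copy. Then
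$$\|\tilde F-F\|_{L^p}\le C\epsilon\sqrt p\,\|\nabla F\|_{L^p}.\tag{2}$$
This is the argument of [17]. One differentiates along $\mathbf g\cos a+\mathbf g'\sin a$ for $0\le a\le\arcsin\epsilon$, and the velocity is a standard Gaussian vector independent of the position.

## III. CONDITIONING OF THE RESTORATION PROBLEM

### A. The nearly active columns

A *selector* is a Lipschitz map $\boldsymbol\varphi$ from a standard Gaussian vector to $[0,1]^D$, such that the law of $\operatorname{diag}\boldsymbol\varphi$ is invariant under conjugation by the group in (A2). Its density $q=\mathbb E\varphi_i$ does not depend on $i$.

*Lemma 2:* Fix $L,\beta>0$. Let $\boldsymbol\varphi$ be an $L$-Lipschitz selector with $q\le\rho-\beta$. Put $R=\{i:\varphi_i=1\}$ and $C_\beta=3/(\beta b^3)$. For $D\ge D_0(b,L,\beta)$, with probability at least $1-D^{-10}$,
$$\|\mathbf d\|_\infty\le C_\beta\|\mathbf{Ad}\|+m\|\mathbf d\|\quad\text{for all }\mathbf d\text{ supported on }R.\tag{3}$$
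Whenever (3) holds, $\mathbf A_R^{\rm T}\mathbf A_R$ has at most $(C_\beta x+m)^2D$ eigenvalues in $[0,x^2]$, for every $x>0$.

*Proof:* See Appendix A-B. ■

The next lemma supplies the density hypothesis, however small the fixed weight $\lambda$ is.

*Lemma 3:* Let $\beta=b^2/(20s^2)$. There is a constant $\gamma\in(0,1/20]$ such that $\mathbb P(\xi_i^\star\le3\gamma)\le\rho-\beta$.

*Proof:* See Appendix A-C. ■

We keep these values of $\beta$ and $\gamma$.

### B. Removal of the small singular values

Inequality (3) still allows null vectors with small entries. To work in their presence, we introduce an auxiliary problem that is used only in the proofs:
$$\hat{\mathbf c}=\arg\min_{\mathbf c}\big\{J(\mathbf c)+\eta\|\mathbf c-\mathbf t\|^2\big\}.$$
Put $\mathbf e=\hat{\mathbf c}-\mathbf t$ and $\mathbf B=\mathbf G+\eta\mathbf I$. The optimality condition is
$$\mathbf u:=\mathbf A^{\rm T}\mathbf y^\flat-\mathbf{Be}\in\partial\|\cdot\|_1(\mathbf t+\mathbf e).\tag{4}$$
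Let $\xi_i=1-|u_i|$. We call $(\mathbf t,\mathbf y^\flat)$ *good* if (3) holds for $R=\{i:\xi_i\le\gamma\}$ with the constant $C_{\beta/2}$.

*Lemma 4:* The auxiliary problem has the following properties.

(a) The vector $\mathbf u$ is $C$-Lipschitz in $(\mathbf t,\mathbf y^\flat)$, and $\mathbb E\|\mathbf u-\mathbf u^\star\|^2\le C\eta D/\kappa$.

(b) The data are good with probability at least $1-D^{-10}$. Moreover, $\|\nabla_{\boldsymbol\omega}e_i\|_{L^p}\le C$ for $2\le p\le\sqrt{\log D}$.

(c) Suppose that the data are good. Let $\varsigma\in\{\pm1\}$ satisfy $\varsigma u_i\ge-1/2$, and let $0<h\le\gamma/4$. Replace $t_i$ by $-e_i-\varsigma h$, keeping $\mathbf y^\flat$ and the other entries of $\mathbf t$. Then the new slack of coordinate $i$ is at least $h/C$.

*Proof:* See Appendix A-D. ■

*Lemma 5:* There are constants $\kappa_0>0$ and $C_1\ge1$ such that, if $\kappa\le\kappa_0$, the vector $\boldsymbol\xi$ is $\kappa^{C_1}$-regular with probability at least $1/2$.

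*Proof:* See Appendix A-E. ■

Regularity tolerates changes in many coordinates. We can therefore remove the auxiliary term and amplify the probability.

***Theorem 1:*** Assume (A1)–(A5), and fix any $\lambda>0$. There is a constant $C=C(b,\sigma,\lambda,\operatorname{Lip}f)$ with the following property. Put $K=\kappa^{-C}\le(\log D)^{C/b}$. For all large $D$, with probability at least $1-e^{-D/K}$:

1. the minimizer $\mathbf c^\star$ of (1) is unique;
2. on its support $S$, we have $\mathbf A_S^{\rm T}\mathbf A_S\succeq K^{-1}\mathbf I$;
3. every $\mathbf c$ with $J(\mathbf c)\le J(\mathbf 0)$ satisfies
$$\|\mathbf c-\mathbf c^\star\|^2\le K\big(J(\mathbf c)-J(\mathbf c^\star)\big).\tag{5}$$

*Proof:* See Appendix A-F. ■

Since $\|\mathbf A\|\le1$, the number $K$ plays the role of a condition number for $J$.

### C. Convergence of the *i*-LET scheme

***Theorem 2:*** Suppose that $\|\mathbf A\|\le1$ and that (5) holds on $\{J\le J(\mathbf 0)\}$ with $K\ge1$. Let $\tau>0$ and $J(\mathbf c^{(0)})\le J(\mathbf 0)$, and assume that
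$$J(\mathbf c^{(k+1)})\le J\big(\mathbf c^{(k)}-\tfrac12\min(\tau,1)\,\overline\nabla_\tau J(\mathbf c^{(k)})\big)\tag{6}$$
for every $k$. Then
$$\|\mathbf c^{(k)}-\mathbf c^\star\|^2\le K\|\mathbf y\|^2\Big(1-\frac{\min(\tau,\,1,\,2K/\tau)}{4K}\Big)^k .$$

*Proof:* See Appendix A-G. ■

The passage from quadratic growth to a linear rate is standard [3]; the new content is the bound on $K$. Together, the two theorems compare with earlier results as follows.

- Condition (6) holds for IST with $\tau\le1$, and for every *i*-LET scheme whatever its additional bases. It also allows inexact optimization of the weights.
- The rate holds from the first iteration and to arbitrary precision. There is no preliminary phase of support identification.
- The guarantee is the same for all $\tau\in[1,2K]$, in line with the insensitivity to $\tau$ reported in [1].

## IV. EXAMPLES

### A. Deconvolution with missing frequencies

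Take a periodic image with $N$ pixels, and let $\mathbf W=\mathbf I$. Form a frequency set $\Omega$ by keeping each pair $\{\nu,-\nu\}$ independently with a fixed probability $\rho_0\in(0,1)$. Let $\mathbf H$ be any real convolution whose transfer function vanishes outside $\Omega$ and has modulus in $[b_0,1]$ on $\Omega$, where $b_0>0$ is fixed.

*Corollary 1:* Let the data satisfy (A5), independently of $\mathbf H$. For every fixed $\lambda>0$, the conclusions of Theorem 1 hold with probability tending to one. Here $K=(\log N)^C$, and $C$ depends on $\rho_0,b_0,\sigma,\lambda$ and $\operatorname{Lip}f$.

*Proof:* Restricting $\mathbf y$ to the range of $\mathbf H$ changes $J$ by a constant. This gives (A1), and translations give (A2).

Each off-diagonal entry of $\mathbf P$ has mean zero and is a sum of at most $N$ independent terms bounded by $2/N$. By Hoeffding's inequality, all these entries are $O(\sqrt{\log N/N})$ with probability tending to one. This gives (A3).

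For (A4) we use the following consequence of [19, Section 3]. Take a unitary matrix with entries of modulus $N^{-1/2}$, and keep its rows independently with a fixed probability $\rho'$. With probability tending to one, the kept rows retain at least a fraction $\rho'/2$ of the energy of every vector with at most $N/\log^6N$ nonzero entries. The set $\Omega$ can be coupled to contain such a sample with $\rho'=\rho_0/2$.

Theorem 1 now applies with $\kappa=\log^{-6}N$ and $b=\min(1/6,\,b_0\sqrt{\rho_0}/2)$. ■

No restricted eigenvalue condition on supports of linear size could give this corollary, as the Dirac comb argument of [20] shows. Suppose that the side of the image is a power of two. Choose a frequency subgroup $\Gamma$ of size comparable to $\log N$, with $(1-\rho_0)^{|\Gamma|}\ge N^{-1/2}$.

There are at least $N/(2|\Gamma|)$ disjoint sets of the form $(\nu+\Gamma)\cup(-\nu+\Gamma)$. With probability tending to one, $\Omega$ misses one of them. The cosine of frequency $\nu$, restricted to the annihilator of $\Gamma$, is then a null vector with $O(N/\log N)$ nonzero pixels.

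### B. Redundant frames

The same proof applies to a Walsh–Hadamard matrix whose rows are kept independently with a fixed probability.

Either example can also be read with $\mathbf H=\mathbf I$ and $\mathbf W=\mathbf A$. With unit gains, $\mathbf W$ is a random harmonic tight frame of redundancy about $1/\rho_0$. The theorems therefore cover synthesis denoising in these frames at every fixed redundancy.

### C. Algorithm complexity

In these examples one IST step costs $O(N\log N)$ operations. Starting from zero with $\tau=1$, Theorem 2 gives $\|\mathbf c^{(k)}-\mathbf c^\star\|\le\varepsilon\|\mathbf y\|$ after $\lceil4K\log(K/\varepsilon^2)\rceil$ steps. For $\varepsilon\le1/2$, the total cost is $N(\log N)^{C}\log(1/\varepsilon)$ arithmetic operations.

## V. CONCLUSION

Under (A1)–(A5), good conditioning of small submatrices implies good conditioning of the whole noisy ℓ₁ problem, however many columns its solution uses. For randomly missing frequencies, this gives uniqueness and a nearly linear running time for plain thresholding.

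The result is asymptotic. The proof gives a large exponent $C$, and its bounds deteriorate as $\sigma$ or $\lambda$ tends to zero. The hypotheses do not cover the wavelet experiments of [1]. Removing the symmetry assumption (A2) would be the first step toward wavelet models.

## APPENDIX A
## PROOFS AND DERIVATIONS

### A. Proof of Lemma 1

Put $\mathbf d=\mathbf c-\mathbf c^\star$ and $O=\{i:\xi_i^\star>\delta\}$. Expanding the square gives
$$\Delta=\|\mathbf{Ad}\|^2+2\sum_i(|c_i|-u_i^\star c_i)\ge\|\mathbf{Ad}\|^2+2\delta\|\mathbf d_O\|_1 .$$

Let $\mathbf r$ be $\mathbf d_O$ with its $\lfloor\delta D\rfloor$ largest entries in modulus set to zero. Then
$$\|\mathbf r\|\le\frac{\|\mathbf d_O\|_1}{\sqrt{\delta D}}\le\frac{\Delta}{2\delta\sqrt{\delta D}}.$$
Regularity applies to $\mathbf d-\mathbf r$, so $\|\mathbf d\|\le(\sqrt\Delta+2\|\mathbf r\|)/\delta$. Squaring proves the lemma.

### B. Proof of Lemma 2

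Define
$$\mathbf X=\rho\mathbf I-\mathbf P,\qquad \mathbf Y=\operatorname{diag}\boldsymbol\varphi-q\mathbf I,\qquad \mathbf Y'=\mathbf Y^2-v\mathbf I,$$
where $v=\operatorname{Var}\varphi_i\le q(1-q)$. All three matrices have norm at most one. The diagonals of $\mathbf Y$ and $\mathbf Y'$ are centered and $2L$-Lipschitz.

A *word* of length $k$ is a product $\mathbf Z=\mathbf{XY}_1\mathbf X\cdots\mathbf Y_k\mathbf X$ with each $\mathbf Y_r\in\{\mathbf Y,\mathbf Y'\}$. Put $\ell=\lceil4(\log\log D)^2/\beta\rceil$ and $p=20\log D$.

*1) Words have small entries.* Let $\Lambda_k$ be the largest $L^p$ norm of an entry of a word of length at most $k$. The diagonal of $\mathbf X$ vanishes, so $\Lambda_0\le D^{-b}$.

Fix a unit vector $\mathbf x$. Let $\mathbf Z^{<r}$ and $\mathbf Z^{>r}$ be the words to the left and right of $\mathbf Y_r$. The derivative of $(\mathbf{Zx})_i$ with respect to the $j$th diagonal entry of $\mathbf Y_r$ is $Z^{<r}_{ij}(\mathbf Z^{>r}\mathbf x)_j$. Hence
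$$\|\nabla(\mathbf{Zx})_i\|\le2L\sum_{r\le k}\max_j|Z_{ij}^{<r}|.$$
Since $D^{1/p}\le2$, (G2) gives
$$\|(\mathbf{Zx})_i-\mathbb E(\mathbf{Zx})_i\|_{L^p}\le a_k:=CLk\sqrt p\,\Lambda_{k-1}.\tag{7}$$

For the mean, write $\mathbf Z=\mathbf{XY}_1\mathbf Z'$. Since $\mathbf Y_1$ is centered, the $j$th entry of $\mathbb E[\mathbf Y_1\mathbf Z']\mathbf x$ is a covariance. It is bounded by the standard deviation of $(\mathbf Z'\mathbf x)_j$, which is at most $a_k$.

Thus every row of $\mathbb E[\mathbf Y_1\mathbf Z']$ has norm at most $a_k$, and $\|\mathbb E\mathbf Z\|_F\le a_k\sqrt D$. The matrix $\mathbb E\mathbf Z$ commutes with the transitive group, so its rows have equal norms. Its entries are therefore at most $a_k$ in modulus.

Together with (7), this gives $\Lambda_k\le\max(\Lambda_{k-1},2a_k)$. By induction,
$$\Lambda_{2\ell}\le D^{-b}\exp O\big((\log\log D)^3\big).$$
There are at most $D$ words of length at most $2\ell$. By Markov's inequality in $L^p$, all their entries are at most $\Lambda:=D^{-b/2}$ in modulus, with probability at least $1-D^{-10}$. We work on this event.

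*2) Rows of $(\mathbf{XY})^k$.* Fix $i$, and let $n_k$ be the squared norm of row $i$ of $(\mathbf{XY})^k$. Put $\mathbf V=(\mathbf{XY})^{k-1}$. We have $\mathbf Y^2=v\mathbf I+\mathbf Y'$ and $\mathbf X^2=\rho(1-\rho)\mathbf I+(2\rho-1)\mathbf X$. Therefore
$$n_k=v\rho(1-\rho)\,n_{k-1}+v(2\rho-1)(\mathbf{VXV}^{\rm T})_{ii}+(\mathbf{VXY}'\mathbf{XV}^{\rm T})_{ii}.$$
The last two matrices are words. It follows that $n_k\le(v\rho(1-\rho))^k+4\Lambda$ for $k\le\ell$.

Set $\mathbf T=\mathbf{XY}/(\rho(1-q))$. We have $\rho(1-q)\ge b^2\beta$ and
$$\frac{v\rho(1-\rho)}{\rho^2(1-q)^2}\le\frac{q(1-\rho)}{\rho(1-q)}\le1-\beta .$$
For $k\le\ell$, every row of $\mathbf T^k$ thus has squared norm at most $(1-\beta)^k+D^{-b/4}$. These row norms sum to at most $3/\beta$ over $k<\ell$, and they are at most $m$ for $k=\ell$.

*3) Conclusion.* If $\mathbf d$ is supported on $R$, then $\mathbf{Yd}=(1-q)\mathbf d$, so $(\mathbf I-\mathbf T)\mathbf d=\mathbf{Pd}/\rho$. Hence
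$$\mathbf d=\mathbf T^\ell\mathbf d+\rho^{-1}\sum_{k<\ell}\mathbf T^k\mathbf{Pd}.$$
Since $\|\mathbf{Pd}\|\le\|\mathbf{Ad}\|/b$ and $\rho\ge b^2$, this proves (3).

Finally, consider the spectral projector of $\mathbf A_R^{\rm T}\mathbf A_R$ for $[0,x^2]$. Its $i$th diagonal entry is the maximum of $d_i^2$ over unit vectors in its range. By (3), this is at most $(C_\beta x+m)^2$. Taking the trace gives the eigenvalue count.

### C. Proof of Lemma 3

Put $x=\sqrt\beta/(2C_\beta)$, and choose $\gamma\le1/20$ such that
$$\Big(\frac{14\gamma}{\sigma x\sqrt\beta}\Big)^\beta\le\frac1{18}.$$
Suppose, for a contradiction, that $\mathbb P(\xi_i^\star\le3\gamma)>\rho-\beta$. Let $Q=\{i:\xi_i^\star<4\gamma\}$.

*1) The columns in $Q$ have nearly full rank.* Let $\psi_i=\min(1,(4-\xi_i^\star/\gamma)_+)$ and $a=(\rho-\beta)/\mathbb E\psi_i\le1$. Let the $U_i$ be independent uniform variables on $[0,1]$, realized as Lipschitz images of new Gaussian variables. Define
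$$\varphi_i=\min\big(1,(a\psi_i-U_i)_+/\beta\big).$$
This is a $C$-Lipschitz selector of density at most $\rho-\beta$, and $R=\{\varphi_i=1\}\subset Q$.

Given the data, the coordinates belong to $R$ independently, with probabilities at least $a\psi_i-\beta$. Also $\operatorname{Var}\sum_i\psi_i\le CD$ by (G2). Hence $|R|\ge(\rho-3\beta)D$ with probability $1-o(1)$.

By Lemma 2, with probability $1-o(1)$, at most $\beta D$ eigenvalues of $\mathbf A_R^{\rm T}\mathbf A_R$ lie in $[0,x^2]$. On both events, $\|\mathbf A_Q^{\rm T}\mathbf w\|\ge x\|\mathbf w\|$ on a subspace of $\mathbb R^M$ of codimension at most $4\beta D$.

*2) The residual lies on a large face.* Let $\Phi$ be the face of the polytope that contains $\mathbf z$ in its relative interior. Then $\mathbf z$ is the projection of $\mathbf y$ onto the affine hull of $\Phi$. Almost everywhere, $\partial\mathbf z/\partial\mathbf y$ is the projector onto the direction space of $\Phi$.

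Since $\mathbf z$ is odd in $\boldsymbol\omega$, it has mean zero. By (G2),
$$s^2\,\mathbb E\dim\Phi\ge\mathbb E\|\mathbf z\|^2\ge\mathbb E\|\mathbf u^\star\|^2\ge(\rho-\beta)(1-3\gamma)^2D\ge b^2D/2 .$$
Thus $\mathbb E\dim\Phi\ge10\beta D$, and $\mathbb P(\dim\Phi\ge5\beta D)\ge5\beta$.

Combining the two steps, the following holds with probability at least $4\beta$:

$(*)$ The direction space of $\Phi$ contains a subspace $\mathcal V$ of dimension $\lceil\beta D\rceil$ on which $\|\mathbf A_Q^{\rm T}\mathbf w\|\ge x\|\mathbf w\|$.

*3) This event is exponentially unlikely.* There are at most $9^D$ choices of a face $\Phi$, a set $Q$ and a sign vector on $Q$. Fix a choice satisfying $(*)$, together with its subspace $\mathcal V$.

If this choice occurs, then $\mathbf A_Q^{\rm T}\operatorname{proj}_{\operatorname{aff}\Phi}(\mathbf y)$ is within $4\gamma\sqrt D$ of the sign vector. Condition on $\mathbf c^{\rm o}$ and on the part of $\mathbf n$ orthogonal to $\mathcal V$. The remaining part of $\sigma\mathbf n$ must lie in a set of diameter at most $8\gamma\sqrt D/x$.

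A ball of radius $r$ in $\mathbb R^k$ has $\mathcal N(0,\sigma^2\mathbf I)$ measure at most $(r\sqrt e/(\sigma\sqrt k))^k$. Each choice therefore has probability at most $18^{-D}$. So $(*)$ has probability at most $2^{-D}$, a contradiction.

### D. Proof of Lemma 4

*(a)* The auxiliary problem has the form (1), with the stacked matrix $(\mathbf A;\sqrt\eta\,\mathbf I)$ and the data $(\mathbf y;\sqrt\eta\,\mathbf t)$. By Section II-B, $\mathbf u$ is $C$-Lipschitz in $(\mathbf t,\mathbf y^\flat)$. So is $\hat{\mathbf c}$, when measured in the norm $\|\mathbf d\|_{\mathbf B}=(\mathbf d^{\rm T}\mathbf{Bd})^{1/2}$.

Put $\mathbf e^\star=\mathbf c^\star-\mathbf t$. Then $\mathbf u-\mathbf u^\star=-\mathbf G(\mathbf e-\mathbf e^\star)-\eta\mathbf e$. Monotonicity of the subdifferential gives
$$\|\mathbf A(\mathbf e-\mathbf e^\star)\|^2\le\eta\langle\mathbf e,\mathbf e^\star-\mathbf e\rangle .$$
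Hence $\|\mathbf e\|\le\|\mathbf e^\star\|$ and $\|\mathbf u-\mathbf u^\star\|\le2\sqrt\eta\,\|\mathbf e^\star\|$.

Applying (A4) to the $\lfloor\kappa D\rfloor$ largest entries of $\mathbf c^\star$ gives
$$\|\mathbf c^\star\|\le C\big(\|\mathbf{Ac}^\star\|+\|\mathbf c^\star\|_1/\sqrt{\kappa D}\big).$$
Here $\|\mathbf{Ac}^\star\|\le\|\mathbf y\|$ and $2\|\mathbf c^\star\|_1\le\|\mathbf y\|^2$. Since $\|\mathbf y\|,\|\mathbf t\|\le s\|\boldsymbol\omega\|$, we obtain $\mathbb E\|\mathbf e^\star\|^2\le CD/\kappa$. This proves (a).

*(b)* Take the selector $\varphi_i=\min(1,(2-\xi_i/\gamma)_+)$. By Lemma 3 and part (a), its density is at most
$$\rho-\beta+C\eta/(\kappa\gamma^2)\le\rho-\beta/2 .$$
Lemma 2 gives the probability of good data. Since $m=\sqrt\eta$, good data satisfy
$$\|\mathbf d\|_\infty\le C\|\mathbf d\|_{\mathbf B}\quad\text{for }\mathbf d\text{ supported on }R=\{\xi_i\le\gamma\}.\tag{8}$$

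By continuity of $\mathbf u$, a sufficiently small change of the data changes $\hat{\mathbf c}$ only on $R$. Thus (8) and part (a) give $\|\nabla e_i\|\le C$ at good points of differentiability. At all other points of differentiability, $\|\nabla e_i\|\le C/m$. For $p\le\sqrt{\log D}$ we have $D^{-10/p}\le m$, which proves (b).

*(c)* By symmetry, take $\varsigma=1$. Let $\mathbf e'$ minimize the auxiliary criterion under the constraint $e_i'=e_i+h$. This vector does not depend on $t_i$. Put $\mathbf d=\mathbf e'-\mathbf e$ and $\mathbf u'=\mathbf u-\mathbf{Bd}$.

For $j\ne i$, the number $u_j'$ is a subgradient of $|\cdot|$ at $t_j+e_j'$. Monotonicity in these coordinates gives
$$\|\mathbf d\|_{\mathbf B}^2\le h(u_i-u_i').\tag{9}$$
Since $\|\mathbf B\|\le2$, we get $\|\mathbf u'-\mathbf u\|^2\le2h(u_i-u_i')$, and hence $\|\mathbf u'-\mathbf u\|\le2h$. In particular, $\mathbf d$ is supported on $R\cup\{i\}$, and $-3/4\le u_i'\le u_i$.

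If $i\in R$, then (8) and (9) give $u_i'\le1-h/C$. Otherwise $u_i'\le1-\gamma$. In both cases $|u_i'|\le1-h/C$. Therefore $(\mathbf e',\mathbf u')$ satisfies (4) when $t_i=-e_i-h$, which proves (c).

### E. Proof of Lemma 5

We take $\kappa$ smaller than a constant whenever needed.

*1) Conditioning.* Let $S$ be the support of $\hat{\mathbf c}$. Let $\mathcal F$ be the $\sigma$-field generated by $\boldsymbol\zeta$, $\mathbf y^\flat$, $S$, the signs on $S$, and $\mathbf t_{S^c}$.

For a prescribed support and sign vector, the equations $\mathbf e_{S^c}=-\mathbf t_{S^c}$ and $\mathbf u_S=\text{signs}$ determine $\mathbf e$ and $\mathbf u$ without using $\mathbf t_S$. That support and sign vector occur exactly when
$$\|\mathbf u_{S^c}\|_\infty\le1\qquad\text{and}\qquad u_i(t_i+e_i)>0\ \text{ for all }i\in S .$$
Hence $\mathbf e$ and $\mathbf u$ are $\mathcal F$-measurable. Given $\mathcal F$, the variables $g_i$ with $i\in S$ are *independent* Gaussians, each conditioned on a half-line.

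*2) Refreshing the noise.* Let $\mathbf g'$ be a new standard Gaussian vector, and put
$$\tilde{\mathbf t}=\mathbf c^{\rm o}+\sigma\big(\sqrt{1-\kappa^2}\,\mathbf g+\kappa\mathbf g'\big).$$
Tildes denote the auxiliary solution for the data $(\tilde{\mathbf t},\mathbf y^\flat)$. These data have the original law, so it suffices to show that $\tilde{\boldsymbol\xi}$ is regular.

Given $\mathcal F$, the entries of $\tilde{\mathbf t}$ are independent. By (G3) and Lemma 4(a), $\tilde{\boldsymbol\xi}$ is then a $C$-Lipschitz image of a standard Gaussian vector.

By oddness, $\mathbb Ee_i=0$. Apply Lemma 4(b), (G2) and (2) with $p=2\log(1/\kappa)$. For a suitable $x_0=C\sqrt{\log(1/\kappa)}\ge1$, each of the events
$$|e_i|>x_0,\qquad|c_i^{\rm o}|>x_0,\qquad|\tilde e_i-e_i|>\kappa x_0$$
has probability at most $\kappa^2$. Since $u_i$ is globally $C$-Lipschitz, (2) also gives
$$\mathbb P(|\tilde u_i-u_i|>\gamma/2)\le Ce^{-1/(C\kappa^2)}.\tag{10}$$

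Let $\mathcal A_i$ be the event that the refreshed data are good, $|\tilde e_i-e_i|\le\kappa x_0$, and $|\tilde u_i-u_i|\le1/2$. Define the $\mathcal F$-measurable set
$$E=\{i:\ |e_i|>x_0\ \text{ or }\ |c_i^{\rm o}|>x_0\ \text{ or }\ \mathbb P(\mathcal A_i\mid\mathcal F)<1/2\}.$$
By Markov's inequality, $\mathbb E|E|\le C\kappa^2D$. Hence $|E|\le\kappa D/2$ with probability at least $1-C\kappa$.

*3) Every coordinate outside $E$ gains slack.* Fix $i\notin E$, and choose $\varsigma\in\{\pm1\}$ with $\varsigma u_i\ge0$. Consider the interval
$$I_i=\{-e_i-\varsigma h:\ (x_0+1)\kappa\le h\le(x_0+2)\kappa\}.$$
On $\mathcal A_i$ we have $\varsigma\tilde u_i\ge-1/2$. Moreover, every point of $I_i$ equals $-\tilde e_i-\varsigma h'$ for some $h'$ with $\kappa\le h'\le(2x_0+2)\kappa\le\gamma/4$.

By Lemma 4(c), $\mathcal A_i$ implies the following event $\mathcal A_i'$: replacing $\tilde t_i$ by any point of $I_i$ gives coordinate $i$ a slack of at least $\kappa/C$. Given $\mathcal F$, the event $\mathcal A_i'$ depends only on the other entries of $\tilde{\mathbf t}$. Conditional independence gives
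$$\mathbb E[\tilde\xi_i\mid\mathcal F]\ge\frac{\kappa}{2C}\,\mathbb P(\tilde t_i\in I_i\mid\mathcal F).$$

The event $|t_i+e_i|\le\kappa$ has conditional probability at least $\kappa e^{-Cx_0^2}$. Indeed, it is certain if $i\notin S$. If $i\in S$, then $\sigma g_i$ is conditioned on a half-line whose endpoint $-e_i-c_i^{\rm o}$ has modulus at most $2x_0$.

On this event, $|\sigma g_i|\le2x_0+1$. The condition $\tilde t_i\in I_i$ then asks $\sigma g_i'$ to lie in a unit interval within $Cx_0$ of the origin. This has probability at least $e^{-Cx_0^2}$. Consequently, for a constant $C_2$,
$$\mathbb E[\tilde\xi_i\mid\mathcal F]\ge\alpha:=\kappa^{C_2}\qquad(i\notin E).\tag{11}$$

*4) A net of almost-null vectors.* Put $\delta=\alpha^3\kappa^2$ and $R=\{\xi_i\le\gamma\}$. Condition on $\mathcal F$, and assume that the original data are good and that $|E|\le\kappa D/2$. Both are $\mathcal F$-measurable events.

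For each set $U$ with $|U|\le2\delta D$, let $\mathcal N_U$ be the span of the eigenvectors of $\mathbf A_{R\cup U}^{\rm T}\mathbf A_{R\cup U}$ with eigenvalues at most $\delta$. Lemma 2 and Cauchy interlacing give
$$\dim\mathcal N_U\le|U|+(C\sqrt\delta+m)^2D\le C\delta D .$$
Take a $\sqrt\delta$-net of the unit ball of every $\mathcal N_U$, and keep the points of norm at least $1/2$. In total there are at most $e^{C\delta D\log(1/\delta)}$ points.

For such a point $\mathbf w$, define
$$\pi_i=\mathbf 1_{\{i\notin E\}}\min\big(w_i^2,\ 2/(\kappa D)\big).$$
The set $V=E\cup\{i:w_i^2>2/(\kappa D)\}$ has at most $\kappa D$ elements. By (A4),
$$b\|\mathbf w_V\|\le\|\mathbf{Aw}_V\|\le\sqrt\delta+\|\mathbf w_{V^c}\|.$$
For small $\delta$ this forces $\|\mathbf w_{V^c}\|\ge b/8$. Hence $\sum_i\pi_i\ge b^2/64$, while $\sum_i\pi_i^2\le2/(\kappa D)$. By (11) and (G1),
$$\sum_i\pi_i\tilde\xi_i\ge b^2\alpha/128\tag{12}$$
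except with conditional probability $e^{-\alpha^2\kappa D/C}$.

The ratio $\delta\log(1/\delta)/(\alpha^2\kappa)$ tends to zero with $\kappa$. So (12) holds for all net points with conditional probability $1-o(1)$.

By (10) and Markov's inequality, the set $U_2=\{i:|\tilde u_i-u_i|>\gamma/2\}$ has at most $\delta D$ elements with unconditional probability at least $9/10$. All the events used above therefore hold together with probability at least $1/2$.

*5) Conclusion.* Suppose that these events hold but $\tilde{\boldsymbol\xi}$ is not $\delta$-regular. Then some unit vector $\mathbf v$ with $\|\mathbf{Av}\|<\delta$ is supported on $\{\tilde\xi_i\le\delta\}\cup U_1$, where $|U_1|\le\delta D$.

Since $\delta\le\gamma/2$, this support lies in $R\cup U$ with $U=U_1\cup U_2$. The distance from $\mathbf v$ to $\mathcal N_U$ is at most $\sqrt\delta$, so some net point satisfies $\|\mathbf w-\mathbf v\|\le2\sqrt\delta$.

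Split the sum in (12) into $U_1$, the coordinates with $\tilde\xi_i\le\delta$, and those with $v_i=0$. This gives
$$\sum_i\pi_i\tilde\xi_i\le2\delta/\kappa+\delta+4\delta\le7\alpha^3\kappa ,$$
which contradicts (12) for small $\kappa$. The lemma follows with $C_1=3C_2+2$.

### F. Proof of Theorem 1

Condition (A4) persists if $\kappa$ is replaced by $\min(\kappa,\kappa_0)$. Since $\kappa\le1/2$, this only changes the final exponent. We may thus assume $\kappa\le\kappa_0$, and also $\delta:=\kappa^{C_1}\le1/32$.

Let $\mathcal G$ be the set of $\boldsymbol\omega$ for which $\boldsymbol\xi$ is $\delta$-regular and $\|\mathbf u-\mathbf u^\star\|\le\delta^2\sqrt D$. By Lemmas 4(a) and 5,
$$\mathbb P(\mathcal G)\ge\frac12-\frac{C\eta}{\kappa\delta^4}\ge\frac14 .$$

By (G1), except with probability $e^{-\delta^4D/C}$, the point $\boldsymbol\omega$ is within $\delta^2\sqrt D/s$ of some $\boldsymbol\omega_0\in\mathcal G$. Since $\mathbf u^\star$ is $s$-Lipschitz,
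$$\|\mathbf u^\star(\boldsymbol\omega)-\mathbf u(\boldsymbol\omega_0)\|\le2\delta^2\sqrt D .$$
These two vectors differ by more than $\delta/2$ in at most $16\delta^2D\le\delta D/2$ coordinates. Hence $\boldsymbol\xi^\star(\boldsymbol\omega)$ is $(\delta/2)$-regular. This gives statement 2, because the slack vanishes on the support of $\mathbf c^\star$.

Except with probability $e^{-D}$, we also have $J(\mathbf 0)=\|\mathbf y\|^2\le CD$. Lemma 1 then gives (5) with constant $C\delta^{-5}$, and (5) implies uniqueness. Enlarging the exponent in $K=\kappa^{-C}$ absorbs all constants.

### G. Proof of Theorem 2

Fix an iterate $\mathbf c$ with $J(\mathbf c)\le J(\mathbf 0)$, and put $\Delta=J(\mathbf c)-J(\mathbf c^\star)$. As in [1], the vector $\mathbf d_\tau=-\frac\tau2\overline\nabla_\tau J(\mathbf c)$ minimizes
$$J_1(\mathbf d)=2\langle\mathbf{Ac}-\mathbf y,\mathbf{Ad}\rangle+\lambda\big(\|\mathbf c+\mathbf d\|_1-\|\mathbf c\|_1\big)+\|\mathbf d\|^2/\tau .$$

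Put $\vartheta=\min(1,\tau/(2K))$. By convexity and (5),
$$J_1(\mathbf d_\tau)\le J_1\big(\vartheta(\mathbf c^\star-\mathbf c)\big)\le-\vartheta\Delta+\vartheta^2K\Delta/\tau\le-\vartheta\Delta/2 .$$
For $a=\min(1,1/\tau)$, convexity of the ℓ₁ norm gives
$$J(\mathbf c+a\mathbf d_\tau)-J(\mathbf c)\le aJ_1(\mathbf d_\tau)+(a^2-a/\tau)\|\mathbf d_\tau\|^2\le-a\vartheta\Delta/2 .$$

The point $\mathbf c+a\mathbf d_\tau$ is the one in (6), and $a\vartheta/2=\min(\tau,1,2K/\tau)/(4K)$. The iterates therefore remain in the sublevel set, and the gap contracts at the stated rate. The initial gap is at most $\|\mathbf y\|^2$, and a last application of (5) completes the proof.

## REFERENCES

[1] H. Pan and T. Blu, "An iterative linear expansion of thresholds for ℓ₁-based image restoration," *IEEE Trans. Image Process.*, vol. 22, no. 9, 2013.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, 2009.

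[3] K. Bredies and D. Lorenz, "Linear convergence of iterative soft-thresholding," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[4] F. Chaudhry, A. Monod, and K. Yano, "Trajectory-restricted optimization conditions and geometry-aware linear convergence," arXiv:2604.17067, 2026; and "Explicit bounds on Hoffman constants for sparse polyhedral regularizers," arXiv:2610.15241, 2026.

[5] A. Agarwal, S. Negahban, and M. Wainwright, "Fast global convergence of gradient methods for high-dimensional statistical recovery," *Ann. Statist.*, vol. 40, no. 5, 2012.

[6] E. Candès and Y. Plan, "Near-ideal model selection by ℓ₁ minimization," *Ann. Statist.*, vol. 37, no. 5A, 2009.

[7] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[8] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Ann. Statist.*, vol. 51, no. 5, 2023.

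[9] Q. Han and Y. Shen, "Universality of regularized regression estimators in high dimensions," *Ann. Statist.*, vol. 51, no. 4, 2023.

[10] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[11] G. Anderson and B. Farrell, "Asymptotically liberating sequences of random unitary matrices," *Adv. Math.*, vol. 255, 2014.

[12] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[13] R. J. Tibshirani and J. Taylor, "Degrees of freedom in lasso problems," *Ann. Statist.*, vol. 40, no. 2, 2012.

[14] J. Lee, D. Sun, Y. Sun, and J. Taylor, "Exact post-selection inference, with application to the lasso," *Ann. Statist.*, vol. 44, no. 3, 2016.

[15] N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

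[16] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[17] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[18] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[19] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, no. 8, 2008.

[20] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, 2006.
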